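\documentclass[sigconf, nonacm]{acmart}

\usepackage{enumitem}

\newcommand{\OR}{\texttt{OPT}_{RBP}}
\newcommand{\OP}{\texttt{OPT}_{PRBP}}

\title{A Short Hardness Proof for One-Shot Red-Blue Pebbling with Partial Computations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We revisit the one-shot red-blue pebble game (RBP) and its extension with partial computations (PRBP). Papp, Sobczyk and Yzelman~\cite{prbp} proved two hardness theorems for this extension. It is NP-hard to decide whether partial computations lower the optimal I/O cost of a DAG. It is also NP-hard to approximate the optimal PRBP cost of an $n$-node DAG within a factor or an additive term of $n^{1-\varepsilon}$, for any fixed $\varepsilon>0$. In both problems, the size of fast memory is part of the input. The original proofs adapt two different gadget constructions from earlier papers.

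We derive both theorems from a single short reduction. The DAG has one kind of building block, and its analysis comes down to counting red pebbles at one moment. The only outside fact we use is the NP-completeness of minimum bisection. The same argument shows that it is NP-hard to tell whether partial computations save nothing or save a factor of at least $n^{1-\varepsilon}$.
\end{abstract}

\keywords{Red-blue pebble game, partial computation, I/O cost, inapproximability}

\maketitle

\section{Introduction}

Moving data between a small fast memory and a large slow memory often takes longer than computing with it. The red-blue pebble game (\emph{RBP}) of Hong and Kung~\cite{hk} isolates this cost. A computation is given as a directed acyclic graph (DAG) $G$ with $n$ nodes, none of them isolated, and with maximum in-degree $\Delta_{in}$. Red pebbles stand for values in fast memory, and blue pebbles for values in slow memory. Starting from blue pebbles on the sources, the player must get blue pebbles onto all sinks with the following moves:
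\begin{enumerate}[label=\arabic*), leftmargin=1.5em, topsep=4pt, itemsep=2pt]
 \item \textsc{save}: add a blue pebble to a node that holds a red one.
 \item \textsc{load}: add a red pebble to a node that holds a blue one.
 \item \textsc{compute}: add a red pebble to a non-source node whose in-neighbors all hold red pebbles.
 \item \textsc{delete}: take away a red pebble.
\end{enumerate}
At most $r$ red pebbles may be in use at a time, where the capacity $r$ is part of the input. The cost is the number of saves and loads. We always consider the \emph{one-shot} game, where no node is computed twice.

A node that represents a sum does not need all its inputs at once. Papp, Sobczyk and Yzelman~\cite{prbp} model this with the partial-computing game (\emph{PRBP}), in which the edges into a node are processed one at a time. Write $\OR$ and $\OP$ for the optimal costs in the two games. Alongside examples and lower bound tools, their paper contains two hardness theorems, whose proofs are its most involved part:
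\begin{itemize}[leftmargin=1.5em, topsep=4pt, itemsep=2pt]
 \item deciding whether $\OP<\OR$ is NP-hard~\cite[Theorem~4.8]{prbp};
 \item for every fixed $\varepsilon>0$, approximating $\OP$ within a factor or an additive term of $n^{1-\varepsilon}$ is NP-hard~\cite[Theorem~7.1]{prbp}.
\end{itemize}

The obstacle in both proofs is that a PRBP strategy may get rid of a value early, by adding it into all of its successors. In this paper, we rule this out in a direct way: we give the value more successors than there are red pebbles, and link these successors into a chain. A pebbling without extra I/O then defines an ordering of the vertices of an input graph, and the red pebbles at the middle of this ordering measure the size of a bisection.

With long chains, the construction proves the inapproximability theorem. With chains of a single node, it remains hard for RBP but becomes trivial for PRBP, which proves the other theorem, now with a gap of $n^{1-\varepsilon}$. Sections~\ref{sec:model}--\ref{sec:approx} contain the complete proofs, and the appendix adds two optional refinements.

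\section{Related Work}

Partial computations were brought into red-blue pebbling by Sobczyk~\cite{partial}. We use the model of~\cite{prbp} unchanged. Hardness results for pebble games go back to Sethi's work on register allocation~\cite{sethi}, and the red-blue game was treated in~\cite{dl,pw,mpp}. Minimizing peak memory is also known to be hard in other task graph models~\cite{jin,lamprou}.

The only earlier proofs of the two theorems that we know of are those in~\cite{prbp}. The inapproximability proof there starts from the reduction of B\"ohnlein, Papp and Yzelman~\cite{mpp} for RBP, which consists of interdependent towers of levels of different sizes. It inserts auxiliary levels and argues that the analysis of~\cite{mpp} survives, with separate arguments for dependencies between towers, for shrinking levels and for the last level. The proof of the comparison theorem modifies another construction, from~\cite{pw,mpp}. It needs the hardness of a new variant of independent set, and a description of optimal pebblings of nontrivial cost. Our proof needs none of these steps. In particular, it never has to bring a pebbling into a normal form.

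Several ideas in our reduction come from earlier work. Our chain is a dense version of the pebble collection gadget of Papp and Wattenhofer~\cite{pw}, which is analyzed for PRBP in~\cite[Proposition~4.6]{prbp}. The argument for it resembles the lemma of Bodlaender and M\"ohring on complete bipartite subgraphs in tree decompositions~\cite{bm}. The plan of first making one extra I/O step hard to avoid and then amplifying is that of~\cite{mpp}, and gadgets are repeated in series in~\cite[Proposition~4.7]{prbp}. The quantity we count is the vertex congestion of a linear layout. Harvey and Wood~\cite{hw} relate it to the pathwidth of line graphs, and our moments $\tau_v$ play the role of their base nodes. Finally, controlling a layout by means of a complete graph is a standard device, going back to the early hardness proofs for layout problems~\cite{gjs}.

Much deeper inapproximability results are known for one-shot black pebbling, under the Small Set Expansion conjecture~\cite{apw}, and recently for pathwidth and minimum bisection~\cite{bonnet}. We use none of them, since a difference of one edge in a bisection is enough for us.

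\section{Pebbling Without Loads} \label{sec:model}

We first recall PRBP from~\cite{prbp}. A red pebble is now either \emph{light}, if slow memory has the same value, or \emph{dark}, if it does not. Edges are \emph{marked} as they are processed. The moves are:
\begin{enumerate}[label=\arabic*), leftmargin=1.5em, topsep=4pt, itemsep=2pt]
 \item \textsc{save}: exchange a dark red pebble for a light red and a blue one.
 \item \textsc{load}: add a light red pebble to a node that holds a blue one.
 \item \textsc{partial compute}: mark an unmarked edge $(u,v)$, and leave a dark red pebble as the only pebble on $v$. This requires that all in-edges of $u$ are marked, that $u$ holds a red pebble, and that $v$ holds either a red pebble or no pebble at all.
 \item \textsc{delete}: take away a light red pebble, or a dark red pebble from a node whose out-edges are all marked.
\end{enumerate}
The initial pebbles, the capacity and the cost are as in RBP. No edge is marked at the start. At the end, all edges must be marked and all sinks must hold blue pebbles.

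To treat the two games together, we say that an RBP compute step marks all in-edges of its node. A \emph{moment} is a state between steps, and a node is \emph{red} if it holds a red pebble of any kind. In both games, every edge is marked exactly once, and both of its endpoints are red right after that step. Moreover, an out-edge of a node is marked only after all of its in-edges.

\begin{lemma} \label{lem:interval}
In either game, let $x$ be a non-sink node that is never loaded. Then the moments at which $x$ is red form an interval. In particular, $x$ is red whenever it has both a marked and an unmarked incident edge.
\end{lemma}

\begin{proof}
After $x$ loses its red pebble, only a compute step could restore it. In RBP, $x$ has already been computed. In PRBP, deleting a light red pebble leaves only a blue one on $x$, which forbids partial computations into $x$. A dark red pebble is deleted only when the out-edges of $x$ are marked, and then so are all its in-edges.
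\end{proof}

\begin{lemma} \label{lem:chain}
Let $u_0\to\dots\to u_\ell$ be a path with $\ell\geq 1$, and let $x$ have an edge to every $u_i$. Assume that none of these nodes is a sink or is ever loaded. At any moment when $x$ has a marked incident edge and $(u_0,u_1)$ is unmarked, either $x$ is red or all of $u_0,\dots,u_\ell$ are red.
\end{lemma}

\begin{proof}
If $x$ is not red, then all its edges are marked by Lemma~\ref{lem:interval}. No edge of the path is marked, because its first edge is not. So each $u_i$ has a marked and an unmarked incident edge, and is red by Lemma~\ref{lem:interval}.
\end{proof}

\section{The construction} \label{sec:constr}

We reduce from minimum bisection, which is NP-complete by Garey, Johnson and Stockmeyer~\cite{gjs}.

\begin{definition}
In \textsc{bisection}, we are given a graph $H$ with $2h$ vertices and $m\geq 1$ edges, and an integer $0\leq k\leq m$. The question is whether the vertices can be divided into two sets of size $h$ with at most $k$ edges between them.
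\end{definition}

\subsection{Blocks}

Let $U$ consist of the vertices of $H$ and a new isolated vertex $z$. Put
\begin{gather*}
N=|U|=2h+1, \qquad c=N+3,\\
R=c\,\bigl(m(h^2+2h)+k\bigr), \qquad r=R+N+2 .
\end{gather*}
For an integer $\ell\geq 0$, a \emph{block} consists of an entry $s$, an exit $t$, and the following \emph{inner} nodes.
\begin{itemize}[leftmargin=1.5em, topsep=4pt, itemsep=2pt]
 \item Each pair $\{u,v\}$ of distinct vertices of $U$ gets $cm$ nodes called \emph{items}, and $c$ more if it is an edge of $H$. We call them items of $u$ and of $v$. Every item has an edge from $s$.
 \item Each $v\in U$ gets a \emph{chain} $v_0\to\dots\to v_\ell$, with an edge from $v_\ell$ to $t$. Every item of $v$ has an edge to every node of this chain.
\end{itemize}
The DAG $G_\ell$ consists of $L$ blocks in series, the exit of each being the entry of the next. We pebble it with capacity $r$, and we only need the cases $\ell=0$ and $\ell=r$.

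To choose $L$, fix $\varepsilon\in(0,1)$, let $\beta$ be the number of nodes in a block, and put $L=(4\beta)^{\lceil 1/\varepsilon\rceil}$. Then $G_0$ and $G_r$ can be built in polynomial time. From $L\leq n\leq\beta L$ we get
\begin{equation} \label{eq:size}
n^{1-\varepsilon}\;\leq\;\beta L/L^{\varepsilon}\;\leq\; L/4 .
\end{equation}
Each vertex has at most $c(2hm+m)\leq R$ items. Hence $r\geq\Delta_{in}+1$, and both games have valid pebblings.

\subsection{Counting items}

A \emph{split} $(A,v,B)$ is a partition of $U$ into a vertex $v$ and two possibly empty sets $A$, $B$. An ordering of $U$ has one split for each $v$, where $A$ and $B$ are the vertices before and after $v$. A pair \emph{crosses} the split if it lies neither inside $A$ nor inside $B$, and an item crosses if its pair does.

Write $|A|=h-d$ and $|B|=h+d$. Then $|A||B|+2h=h^2+2h-d^2$ pairs cross. If $e$ of them are edges of $H$, the number of crossing items is
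\begin{equation} \label{eq:count}
cm(h^2+2h-d^2)+ce\;=\;R+c\,(e-k-md^2).
\end{equation}

\begin{lemma} \label{lem:count}
For a yes-instance, $U$ has an ordering in which every split has at most $R$ crossing items. For a no-instance, every split with $|A|=|B|$ has more than $r$ crossing items.
\end{lemma}

\begin{proof}
For a yes-instance, list one half of the bisection, then $z$, then the other half. The split at $z$ has $e\leq k$, and all other splits have $e\leq m\leq md^2$. So \eqref{eq:count} is at most $R$.

For a no-instance, consider a split with $d=0$. If $v\neq z$, then exchanging $v$ and $z$ does not increase $e$, since $z$ is isolated. With $z$ in the middle, $e$ is the size of a bisection of $H$. Thus $e\geq k+1$, and \eqref{eq:count} is at least $R+c=r+1$.
\end{proof}

\subsection{Pebbling a block}

\begin{lemma} \label{lem:yes}
For a yes-instance, $G_\ell$ has $\OR=\OP=2$.
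\end{lemma}

\begin{proof}
Loading the source and saving the sink are unavoidable. It remains to move a red pebble from the entry to the exit of a block without I/O.

In RBP, take the vertices $v$ in the order given by Lemma~\ref{lem:count}. Compute the items of $v$ that have not been computed yet. Traverse the chain of $v$ with two pebbles, leaving one on $v_\ell$. Then delete the items whose two chains are both finished. During this stage, every red item crosses the split at $v$. The other red nodes are $s$, at most $N-1$ ends of earlier chains, and at most two nodes of the current chain. This makes at most $R+N+2=r$ in total. After the last vertex, compute $t$ and delete all other red pebbles.

We only delete a node after all its out-edges are marked. Hence the strategy is also valid in PRBP, with each compute step carried out edge by edge.
\end{proof}

For the converse, fix a pebbling and a block. For $v\in U$, let $\tau_v$ be the moment right after the last in-edge of $v_0$ is marked. These $N$ moments are distinct.

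\begin{lemma} \label{lem:no}
For a no-instance, consider an RBP pebbling with any $\ell$, or a PRBP pebbling with $\ell=r$. If no inner node of a block is ever loaded, then, whatever the capacity, more than $r$ of its inner nodes are red at one of the moments $\tau_v$. Hence with capacity $r$, every such pebbling of $G_\ell$ costs at least $L$.
\end{lemma}

\begin{proof}
Suppose that at most $r$ inner nodes are red at each $\tau_v$. Then all items of $v$ are red at $\tau_v$. In RBP, the compute rule demands this. In PRBP, it follows from Lemma~\ref{lem:chain}, as the $r+1$ nodes of the chain cannot all be red.

Order $U$ by the moments $\tau_v$, and let $(A,v,B)$ be the split at the middle vertex. A crossing item belongs to a pair $\{a,b\}$ with $\tau_a\leq\tau_v\leq\tau_b$. It is red at $\tau_a$ and at $\tau_b$, so it is red at $\tau_v$ by Lemma~\ref{lem:interval}. By Lemma~\ref{lem:count}, there are more than $r$ crossing items, a contradiction.

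With capacity $r$, each of the $L$ blocks therefore needs a load on one of its own inner nodes.
\end{proof}

\section{Comparing the two optima} \label{sec:compare}

Chains of a single node give Theorem~4.8 of~\cite{prbp}, with a gap.

\begin{theorem} \label{th:compare}
Fix $\varepsilon\in(0,1)$. Given a DAG and a capacity $r\geq\Delta_{in}+1$ with $\OP=2$, it is NP-hard to distinguish between $\OR=2$ and $\OR\geq 4n^{1-\varepsilon}$. In particular, it is NP-hard to decide whether $\OP<\OR$.
\end{theorem}

\begin{proof}
Take $G_0$. In PRBP, we can pass through a block by keeping $s$ red and handling one item at a time: compute it, mark its two out-edges, and delete it. We then compute $t$ from the $N$ nodes $v_0$, and delete the other red pebbles. This takes $N+2\leq r$ pebbles, so $\OP=2$ for every instance.

For a yes-instance, $\OR=2$ by Lemma~\ref{lem:yes}. For a no-instance, $\OR\geq L\geq 4n^{1-\varepsilon}$ by Lemma~\ref{lem:no} and~\eqref{eq:size}.
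\end{proof}

Like the reduction in~\cite{prbp}, this one maps yes-instances to equality. It is thus a many-one reduction to $\OP=\OR$, and a Turing reduction to $\OP<\OR$. Appendix~\ref{app:direction} shows that the strict inequality is NP-hard under many-one reductions as well.

\section{Approximating the optimal cost} \label{sec:approx}

Chains of $r+1$ nodes give Theorem~7.1 of~\cite{prbp}.

\begin{theorem} \label{th:approx}
Fix $\varepsilon\in(0,1)$. Given a DAG and a capacity $r\geq\Delta_{in}+1$, it is NP-hard to distinguish between
\[ \OP=\OR=2 \quad\text{and}\quad \OP,\,\OR\geq 4n^{1-\varepsilon}. \]
Hence, for every fixed $\varepsilon>0$, it is NP-hard to approximate either optimum within a factor or an additive term of $n^{1-\varepsilon}$.
\end{theorem}

\begin{proof}
Take $G_r$. The first claim follows from Lemmas~\ref{lem:yes} and~\ref{lem:no} and~\eqref{eq:size}. On a yes-instance, an approximation algorithm of either kind returns a cost of at most $\max(2n^{1-\varepsilon},\,2+n^{1-\varepsilon})<4n^{1-\varepsilon}$, so it separates the two cases. Taking $\varepsilon\geq 1$ only asks for a better approximation.
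\end{proof}

\section{Conclusion and discussion}

Both hardness theorems of~\cite{prbp} follow from one count, made when the middle chain of a block is started. The length of the chains determines whether partial computations can evade this count. Large in-degrees are not essential to Theorem~\ref{th:approx}: Appendix~\ref{app:degree} shows that it also holds with $\Delta_{in}=2$.

The reduction does rely on the one-shot rule, which the original theorems also assume. If re-computation were allowed, the items could be recovered from the entry of their block for free. The reduction also lets $r$ grow with the input. We make no claim about the games with re-computation or with a fixed capacity.

\appendix

\section{Further refinements}

\subsection{In-degree two} \label{app:degree}

\begin{proposition}
Theorem~\ref{th:approx} also holds for DAGs with $\Delta_{in}=2$.
\end{proposition}

\begin{proof}
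We use the sparse chains of~\cite{pw}. If $v$ has $q$ items, replace its chain by a path made of $r+1$ rounds of $q$ nodes each. The $j$-th node of every round gets an edge from the $j$-th item of $v$. Also replace the edges into $t$ by a path of $N$ nodes ending in $t$, whose $j$-th node gets an edge from the end of the $j$-th chain. Define $\beta$ and $L$ from the new block.

The strategy of Lemma~\ref{lem:yes} still works, and it traverses the last path with at most $N+3\leq r$ red pebbles. In Lemma~\ref{lem:no}, let $\tau_v$ be the moment when the last node of the first round of $v$ is completed. Every item of $v$ has a marked edge at $\tau_v$. If such an item is not red, then all its edges are marked. By Lemma~\ref{lem:interval}, its $r$ out-neighbors in the later rounds are then red. So is the node just completed, which exceeds the capacity. Thus all items of $v$ are red at $\tau_v$, in either game, and the rest of the proof is unchanged.
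\end{proof}

\subsection{A reduction in the other direction} \label{app:direction}

\begin{proposition}
Deciding whether $\OP<\OR$ is NP-hard under many-one reductions, even if the capacity is at least $\Delta_{in}+1$.
\end{proposition}

\begin{proof}
Take one block with $\ell=r$ and $\beta$ nodes, and use the capacity $\rho=r+\beta+1$. Add the following:
\begin{itemize}[leftmargin=1.5em, topsep=4pt, itemsep=2pt]
 \item a set $Y$ of $\rho-3$ nodes with edges from $s$, in which we fix a subset $Y'$ of size $\beta$;
 \item a chain $p_0\to\dots\to p_\rho$, with edges from all of $Y$ to each $p_i$;
 \item a chain $q_0\to\dots\to q_\rho$, with edges from all of $Y'$ to each $q_i$, and the edges $(p_\rho,q_0)$ and $(t,q_0)$;
 \item a node $f$, and a set $F$ of $\rho-1$ nodes, each with an edge from $q_\rho$ and an edge to $f$;
 \item a node $g$ with edges from $f$ and $s$, and a sink with an edge from $g$.
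\end{itemize}
All in-degrees are below $\rho$. We show that $\OR=3$ always, while $\OP$ is $2$ for a yes-instance and $3$ for a no-instance.

In RBP, computing $f$ takes all $\rho$ pebbles, so $s$ must be loaded a second time for $g$. Thus $\OR\geq 3$. The following strategy has cost $3$ in both games. Load $s$, compute the whole block, and keep only $s$ and $t$. Compute $Y$, delete $s$, and traverse the $p$-chain. Deleting nodes as soon as their out-edges are marked, compute the $q$-chain, $F$ and $f$. Finally, reload $s$, compute $g$ and the sink, and save the sink.

For a yes-instance, PRBP can keep $s$ red throughout. First compute $Y$ and the $p$-chain, and keep only $s$, $Y'$ and $p_\rho$. This leaves $r$ pebbles for the block, counting the one on $s$, so we can pebble it as in Lemma~\ref{lem:yes}. Then traverse the $q$-chain, add the nodes of $F$ into $f$ one at a time, and finish at cost $2$.

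For a no-instance, suppose that a PRBP pebbling has cost $2$. It loads $s$ once and loads nothing else. From this load until $(f,g)$ is marked, $s$ or $g$ is red. Indeed, $s$ must stay red until $(s,g)$ is marked, and then Lemma~\ref{lem:interval} applies to $g$.

Let $\tau$ be the moment right after $(p_0,p_1)$ is marked. By Lemma~\ref{lem:chain}, all of $Y$ is red just before this step, and hence at $\tau$. Together with $p_0$, $p_1$ and one of $s,g$, this accounts for all $\rho$ pebbles. Let $W$ consist of $q_0$ and the nodes of the block other than $s$. No node of $W$ is red at $\tau$, so each has either all or none of its incident edges marked. Since $(p_\rho,q_0)$ is unmarked and $W$ induces a weakly connected subgraph, no edge incident to $W$ is marked at $\tau$.

By Lemma~\ref{lem:no}, more than $r$ inner nodes of the block are red at some moment $\tau_v$, which must come after $\tau$. At $\tau_v$, the edges $(q_0,q_1)$ and $(f,g)$ are still unmarked. So all of $Y'$ is red by Lemma~\ref{lem:chain}, and so is one of $s,g$. This gives at least $(r+1)+\beta+1>\rho$ red pebbles, a contradiction.
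\end{proof}

\end{document}
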